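\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof that the STV-based stable marriage procedure\\
is NP-hard to manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable marriage problem may have several solutions, and one way to choose
between them is to hold elections. Pini, Rossi, Venable and Walsh proposed a
procedure which ranks the men and the women by Single Transferable Vote (STV)
and then minimises the regret of the most popular people. They showed that,
with STV ties broken alphabetically, deciding whether a given agent can
manipulate this procedure is NP-complete. Their proof rests on an intricate
reduction of Bartholdi and Orlin.

We give a short, self-contained proof of the same theorem. We first encode a
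Boolean formula in an STV election with three candidates per variable and
three more candidates in all. We then embed this election in a marriage problem
where only two matchings can be stable, and where the winner of the election
decides between them.
\end{abstract}

\section{Introduction}

In a stable marriage problem, $N$ men and $N$ women each rank the members of the
other group. The goal is to pair them off so that no man and woman would leave
their spouses for one another. Such a matching always exists and can be found
in polynomial time \cite{gs}. However, every procedure for finding one sometimes
rewards an agent who lies \cite{roth}. As in voting \cite{btt}, it is therefore
natural to look for procedures under which a profitable lie is hard to find.

Pini, Rossi, Venable and Walsh \cite{prvw,prvw2} introduced such a procedure,
the \emph{STV-based lexicographical minimal regret} procedure. Their main
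theorem \cite[Theorem~4]{prvw} says that deciding whether a given agent can
manipulate it is NP-complete, where ties in STV are broken alphabetically. The
proof uses nineteen families of dummy women to reproduce an election designed
by Bartholdi and Orlin \cite{bo}, and then appeals to the analysis of that
election in \cite{bo}. Here we prove the theorem from scratch. We use only the
NP-hardness of satisfiability \cite{cook} and, for membership in NP, the
Gale-Shapley algorithm \cite{gs}.

The first simplification concerns the election. We ask only that a voter
\emph{prevent} a given candidate from winning, and we write each clause of a
formula directly on a ballot. The resulting election has six kinds of ballot,
against fifteen in the Bartholdi-Orlin election, and its count can be followed
in three short steps.

The second simplification concerns the marriages. All but four agents are placed
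in couples who rank each other first. Whatever the manipulator reports, only two
matchings can then be stable, and they are compared through a single number.

\section{Background}

\subsection{Stable marriages and manipulation}

A \emph{profile} gives each of $N$ men and $N$ women a strict ranking of the
opposite sex. We write rankings from best to worst, and dots stand for the
unlisted people in any fixed order. A perfect matching is \emph{stable} if no man
and woman prefer each other to their spouses. The \emph{male optimal} stable
matching gives every man the best wife he has in any stable matching, and the
\emph{female optimal} one is defined symmetrically. Both exist and can be
computed in polynomial time \cite{gs}. Two facts are immediate from the
definitions.
\begin{itemize}
\item A man and a woman who rank each other first are married in every stable
matching.
\item A matching which gives every woman her first choice is stable and female
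optimal. One which gives every man his first choice is stable and male optimal.
\end{itemize}
An agent can \emph{manipulate} a procedure at a profile if, when everyone else is
truthful, some reported ranking gives that agent a strictly better spouse than
the true ranking does.\footnote{This is the notion of \cite[Section~2.2]{prvw}.
The proof of Theorem~4 there also uses it, for one designated agent.}

\subsection{STV and lexicographical minimal regret}

In an STV election, each ballot is \emph{held} by the highest candidate on it who
has not been eliminated. Each round eliminates the candidate holding the fewest
ballots. As in \cite{prvw}, a tie is resolved by eliminating the alphabetically
last of those tied. The last remaining candidate wins. One may also stop as soon
as a candidate exceeds a quota of at least half the ballots. This gives the same
winner, since such a candidate is never eliminated.

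The \emph{STV-based lexicographical minimal regret} procedure \cite{prvw} orders
the women by running STV on the men's rankings, and orders the men by running STV
on the women's rankings. A matching then has two vectors. The male vector lists,
in the STV order of the men, the rank which each man gives his wife, with $1$ for
a first choice. The female vector is defined symmetrically. The \emph{score} of
the matching is the lexicographically larger of the two. Of the male and female
optimal matchings, the procedure returns the one with the lexicographically
smaller score, using a tie-breaking rule if the scores are equal.

Our proof needs only that each STV order starts with the STV winner. The rest of
the order, and the rule for equal scores, may be computed in any way that takes
polynomial time. We call the first entry of the score the \emph{leading regret}.
It is the larger of two numbers: the rank which the winning man gives his wife,
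and the rank which the winning woman gives her husband. When the two matchings
have different leading regrets, the one with the smaller leading regret is
returned.

\section{Manipulating STV}

We begin with the election. The idea is that each variable has a group of three
candidates who are tied, and a single extra ballot decides which literal of the
group survives. That ballot is then released and moves on to the next group.
Afterwards, a ballot which lists the literals of a clause and then a candidate $w$
reaches $w$ exactly when the clause is false.

\begin{theorem}\label{stv}
Given a formula $\varphi$ in conjunctive normal form, we can construct in
polynomial time an STV election (with alphabetical tie-breaking) and a candidate
$w$ such that every candidate is first on at least four ballots, and such that,
when one more voter $h$ is added:
\begin{itemize}
\item[(a)] if $h$ ranks $w$ first, then $w$ wins;
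\item[(b)] $h$ has a ballot which makes $w$ lose if and only if $\varphi$ is
satisfiable.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi$ have variables $x_1,\ldots,x_n$, with $n\geq 1$, and $m$ clauses. By
repeating a clause, we may assume that $m>3n$. Let $s_i=2(m-i)$, so that
\[
6\leq s_i\leq 2m-2 \qquad\text{and}\qquad 3s_i\geq 4m+2 \qquad (1\leq i\leq n).
\]
The candidates, in alphabetical order, are
$c,\,v,\,w,\,\bar x_1,x_1,\ldots,\bar x_n,x_n,\,y_1,\ldots,y_n$.
We call $\{\bar x_i,x_i,y_i\}$ \emph{group} $i$. The ballots are:
\begin{itemize}
\item for each $i$, $s_i$ copies of each of $(y_i,x_i,\bar x_i,w,\ldots)$,
$(x_i,\bar x_i,w,\ldots)$ and $(\bar x_i,x_i,w,\ldots)$;
\item for each clause $\ell_1\vee\cdots\vee\ell_k$, two copies of
$(c,\ell_1,\ldots,\ell_k,w,\ldots)$;
\item $4m$ copies of each of $(v,w,\ldots)$ and $(w,\ldots)$.
\end{itemize}
We follow the count for an arbitrary ballot of $h$.

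\medskip\noindent\emph{Choosing an assignment.}
We claim that, for $i=n,\ldots,1$ in turn, two rounds eliminate $y_i$ and one
literal of group $i$, leaving the other literal with all $3s_i$ ballots of the
group. Suppose that this has happened for the groups $j>i$. Not counting the
ballot of $h$, each member of group $i$ holds $s_i$ ballots, and every other
remaining candidate holds at least $s_i+2$. One ballot cannot close this gap, so
there are two cases.
\begin{itemize}
\item If $y_i$ does not hold the ballot of $h$, then $y_i$ is eliminated by the
tie-break. This raises $x_i$ to at least $2s_i$ ballots, so $\bar x_i$ is
eliminated next and $x_i$ survives.
\item If $y_i$ holds the ballot of $h$, then $x_i$ is eliminated by the tie-break.
This raises $\bar x_i$ to $2s_i$ ballots, so $y_i$ is eliminated next and
$\bar x_i$ survives.
\end{itemize}
This proves the claim. We read the surviving literals as the true literals of an
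assignment. Voter $h$ can obtain any assignment he likes: he lists the $y_i$ for
which $x_i$ is to be false, by decreasing $i$, followed by $v$. After these $2n$
rounds, such a ballot is held by $v$.

\medskip\noindent\emph{Checking the clauses.}
Now $c$ holds at most $2m+1$ ballots and everyone else holds at least $4m$, so $c$
is eliminated. The two ballots of a clause pass to a literal if the clause is true,
and to $w$ if it is false. Not counting the ballot of $h$, candidate $v$ now holds
$4m$ ballots and $w$ holds $4m+2f$, where $f$ is the number of false clauses.

\medskip\noindent\emph{Deciding the election.}
Each remaining literal holds at least $4m+2$ ballots, which is more than $v$ holds.
Hence $v$ or $w$ is eliminated next. If $\varphi$ is satisfiable, then $h$ can
arrange that $f=0$ and that $v$ holds his ballot, and so $w$ is eliminated.

If instead $\varphi$ is unsatisfiable, or if $h$ ranks $w$ first, then $w$ holds more
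ballots than $v$. Thus $v$ is eliminated and $w$ rises to at least $8m$ ballots.
While $w$ remains, a literal of group $i$ can hold only the ballots of its group,
the clause ballots and the ballot of $h$. These number $3s_i+2m+1<8m$. Therefore
$w$ is never eliminated, and wins.
\end{proof}

\begin{example}
Let $\varphi$ consist of four copies of the clause $\bar x_1$. Each of
$\bar x_1,x_1,y_1$ starts with $6$ ballots, $c$ with $8$, and each of $v,w$ with
$16$. If $h$ votes $(w,\ldots)$, then $y_1,\bar x_1,c,v$ are eliminated in this order,
and $w$ beats $x_1$ by $41$ to $18$. If $h$ votes $(y_1,v,\ldots)$, then the first four
candidates eliminated are $x_1,y_1,c,w$.
\end{example}

\section{Manipulating lexicographical minimal regret}

We now turn the voters into men and the candidates into women. The manipulator
will marry his favourite only in a matching which is very bad for $w$, and this
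will count against the matching only when $w$ wins her election.

\begin{theorem}[Pini, Rossi, Venable and Walsh]\label{main}
Consider the STV-based lexicographical minimal regret procedure, with STV ties
broken alphabetically. Given a profile and an agent, deciding whether that agent
can manipulate the procedure is NP-complete.
\end{theorem}

\begin{proof}
The procedure runs in polynomial time, so a profitable report can be verified by
running it twice. Hence the problem is in NP.

For hardness, take a formula $\varphi$ and the election of Theorem~\ref{stv}. The men
are the voters of that election together with $h$, who is the given agent. For each
candidate, select one voter other than $h$ who ranks her first, and let $p$ be the
voter selected for $w$. For each man not selected, create a new \emph{dummy} woman
to be his first choice, and let $z$ be the dummy of $h$. The women are the
candidates and the dummies. Each woman is thus the first choice of exactly one man,
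her \emph{suitor}, and the two sides have the same size $N\geq 3$. The true rankings
are:
\begin{itemize}
\item $h$ ranks $(z,w,\ldots)$;
\item $p$ ranks $w$, then $z$, then the rest of his ballot, then the other dummies;
\item every other man ranks his dummy (if he has one), then his ballot, then the
other dummies;
\item $w$ ranks $(h,\ldots,p)$, with $p$ last, and $z$ ranks $(p,\ldots)$;
\item every other woman ranks her suitor first and $p$ second.
\end{itemize}
We choose the names so that the candidates keep their alphabetical order, the
dummies come after them, and $h$ and $p$ come before all other men. The construction
takes polynomial time. Now let $h$ report an arbitrary ranking.

\medskip\noindent\emph{The stable matchings.}
Every woman other than $w$ and $z$ marries her suitor in every stable matching, as
they rank each other first. So only two matchings can be stable:
\[
A,\ \text{containing $(h,z)$ and $(p,w)$},\qquad\text{and}\qquad
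B,\ \text{containing $(h,w)$ and $(p,z)$}.
\]
Matching $B$ gives every woman her first choice, so it is always the female optimal
matching. If $h$ reports $z$ first, then $A$ gives every man his first choice and is
the male optimal matching.

\medskip\noindent\emph{The winning man.}
Every man starts with one ballot. By the tie-break, the men other than $h$ and $p$ are
eliminated one after another, each passing his only ballot to $p$. Then $p$ beats
$h$ by $N-1$ to $1$.

\medskip\noindent\emph{The winning woman.}
All dummies are eliminated before any candidate. Indeed, suppose that all
candidates and some dummies remain. Each candidate holds her suitor's ballot, while
a dummy can hold only the ballots of her suitor and of $h$. If some dummy holds at
most one ballot, then a dummy is eliminated, since dummies lose ties against
candidates. Otherwise every remaining dummy holds the ballot of $h$, so there is
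just one. She holds two ballots and each candidate holds at least $4-1=3$, so she is
eliminated. Once the dummies are gone, we are left with the election of
Theorem~\ref{stv}, in which the ballot of $h$ is his report with the dummies deleted.

\medskip\noindent\emph{The outcome.}
In $B$, man $p$ has his second choice and every woman has her first, so the leading
regret is $2$. In $A$, man $p$ and all candidates other than $w$ have their first
choices, while $w$ has her last. The leading regret of $A$ is therefore $N>2$ if $w$
wins, and $1$ if she loses.

If $h$ is truthful, then $w$ wins by Theorem~\ref{stv}(a). Thus $B$ is returned and $h$
marries his second choice, so he can manipulate exactly when some report makes the
procedure return $A$. If $\varphi$ is unsatisfiable, then by Theorem~\ref{stv}(b) $w$
wins whatever he reports, and $B$ is always returned. If $\varphi$ is satisfiable, he
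reports $z$, then a ballot which makes $w$ lose, then the other dummies. Now $A$ is
male optimal and has leading regret $1$, so it is returned. Hence $h$ can manipulate
if and only if $\varphi$ is satisfiable.
\end{proof}

Since no matching other than $A$ and $B$ is ever stable, the same reduction proves
NP-hardness when the procedure minimises the score over any set of stable matchings
which contains the male and female optimal ones.

\section{Related work}

Theorem~\ref{main} is Theorem~4 of \cite{prvw}, a paper whose journal version is
\cite{prvw2}. From \cite{prvw} we keep the plan of letting an STV winner switch
between the two extreme matchings, and the use of alphabetically late dummy women
to make all first choices distinct. That proof compares the first two entries of the
score vectors, and so tracks the first two places of both STV orders. Fixing all but
two couples lets us work with the winners alone, and lets us treat every report of
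the manipulator at once.

The hardness of manipulating STV with one ballot is due to Bartholdi and Orlin
\cite{bo}. Menton and Singh \cite{ms} give an exposition, and the reduction has been
adapted to other problems, for example in \cite{hmx}. It starts from exact cover by
3-sets, and uses five candidates per set, one per element and three more, one of
which controls the size of the cover. Theorem~\ref{stv} borrows two ideas from it.
One is to stagger the totals so that a single ballot makes a sequence of binary
choices. The other is to finish with two close rivals, the survivor of which inherits
the ballots of the other. Our election differs in that each group keeps its own
ballots, so no ``garbage collectors'' are needed, and in that all constraints are
tested in one round, with no candidate for any individual constraint.

Encoding an assignment by the survival of one literal candidate per variable is also
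a known idea. Conitzer and Sandholm \cite{cs} use it for voting rules with a
pre-round. Boehmer, Bredereck and Peters \cite{bbp} use it for STV, in a setting where
the choices are made by freely chosen tie-breaks and not by a ballot. Hillebrand et
al.\ \cite{hmsv} use a restricted form of 3SAT to show that the margin of victory in
STV is hard to approximate.

\section{Conclusions}

We have proved directly from satisfiability that it is NP-complete to decide whether a
given agent can manipulate the STV-based lexicographical minimal regret procedure,
under the alphabetical tie-breaking used by Pini et al. The proof has two parts: one
voter can defeat a particular candidate exactly when a formula is satisfiable, and
defeating her is what he must do to marry his first choice. Like the original
theorem, this is a statement about the worst case. It leaves open how hard
manipulation is on typical profiles.

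\end{document}
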